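# LQ-optimal Sampled-data Control under Hidden Markov Delays: Fitted Markov Models Can Destabilize at Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether LQ controllers designed from higher-order Markov models of delays become reliable as the order increases. We consider positive definite weights and plants that one constant gain stabilizes under all delays. For these, we determine the worst mean-square growth rate that a single hidden Markov delay process can impose on the optimal controllers of all its exactly fitted Markov models. It equals the worst rate obtained from an arbitrary wrong model and adversarial delays. The rate exceeds one for every stabilizable plant with independent inputs, if sampling is fast, control is cheap, and the delay range is a fixed fraction of the period above one half. When it exceeds one and all hidden transition probabilities are at least $\epsilon$, the order needed for stability is $\Theta(1/\epsilon)$ in the worst case. We also construct a system that no causal controller stabilizes, although its fitted models of all orders are stochastically stabilizable and detectable.

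## 1. Introduction

Delays in networked control systems are correlated in time, and a controller that reads time-stamps can exploit this correlation. LQ controllers have been derived for delays modulated by a Markovian network load [2] and for continuous-valued Markovian delays [3]. Wakaiki, Ogura, and Hespanha [1] allowed each delay to depend on the previous $p$ delays. Using the theory in [4], they obtained the optimal sampled-data controller from a Riccati equation, and they gave tests for the required stabilizability and detectability. They describe the choice of $p$ as a trade-off between accuracy and computation.

If the network load is not observed, the delays form a hidden Markov process, which in general has no finite order. Several results suggest that a large $p$ should nevertheless suffice. Optimal controllers of Markov jump systems tolerate uniformly small errors in the transition matrix [5]. Finite-window designs are nearly optimal for bounded discounted costs under filter stability [6] or exponentially decaying memory [7]. In the negative direction, the closest work known to us is [8], where a packet-loss model of a fixed order is shown to underestimate a finite-horizon risk for channels of the next order. That error disappears when the order is raised by one.

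In this paper, we show that raising the order need not help, even if the statistics are known exactly and the hidden chain is finite and ergodic. Our results concern both parts of [1].

First, we study the optimal controller, for positive definite weights and plants that a constant gain stabilizes under all delays. One delay process can bring the controllers of *all* orders arbitrarily close to the worst growth rate $\Lambda$ that any wrong model can produce (Theorem 4.1). Under fast sampling, cheap control, and a delay range above half the period, $\Lambda>1$ for every stabilizable plant with independent inputs (Proposition 4.2). We also give matching bounds on the order needed when the hidden transition probabilities are positive (Theorem 4.4), and we show that three is the least number of hidden states for which all orders can fail (Theorem 4.5).

Second, we show that stochastic stabilizability of the fitted models of all orders does not imply stabilizability of the real system (Theorem 5.1). In both constructions the controller changes with the order. This is unavoidable: a fixed destabilizing gain cannot look stable with a uniform margin at all large orders (Proposition 5.2).

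The key step is to hide a periodic counter in bursts of delays. Hidden periodicity is a classical obstacle to finite-memory descriptions, as in the even shift [9] and in Kaijser's filtering example [10]. We use one type of burst for each residue of $p$. Inside a long burst of the matching type, the fitted model predicts at every step that the burst is about to end, and we are free to prescribe what it expects afterwards.

Section 2 states the problem, and Section 3 gives estimates that are uniform in the order. Sections 4 and 5 treat optimal controllers and stabilizability, respectively. Section 6 contains an explicit example.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\operatorname{spr}$ for the spectral radius. The distance between two probability laws is the largest difference between the probabilities they assign to an event. For a stationary law $P$ and a finite word $\omega$, $P(\omega)$ is the probability that $\omega$ occurs at a given position.

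## 2. Problem Statement

As in [1], the plant is
$$\dot x=A_cx+B_cu,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m .$$
The sample $x(kh)$ reaches the controller at $t_k=kh+\tau_k$, together with the value of $\tau_k$. The input equals $u_k$ on $[t_k,t_{k+1})$ and $u_{-1}$ before $t_0$. The delays lie in $\mathcal T=[\tau_{\min},\tau_{\max}]\subset[0,h)$, where $w:=\tau_{\max}-\tau_{\min}>0$. The cost is
$$E\int_0^\infty \big(x^\top Q_cx+u^\top R_cu\big)\,dt,\qquad Q_c>0,\quad R_c>0 .$$

Put $A(s)=e^{A_cs}$ and $B(s)=\int_0^se^{A_cr}B_c\,dr$. At time $t_k$ the controller knows $z_k:=x(t_k)=A(\tau_k)x(kh)+B(\tau_k)u_{k-1}$, and
$$z_{k+1}=A(h_k)z_k+B(h_k)u_k,\qquad h_k:=h+\tau_{k+1}-\tau_k\in[h-w,h+w].$$
In Sections 3 and 4 we assume that no delay model is needed for mere stabilization.

**Assumption 2.1 (Robust stabilizability).** There is a matrix $K_0$ such that $u_k=K_0z_k$ is exponentially stabilizing, uniformly over all sequences $h_k\in[h-w,h+w]$.

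For example, $K_0=0$ works if $A_c$ is Hurwitz.

**Definition 2.2 (Hidden Markov delays).** A law $P$ of delays with values in a finite set $\mathcal D\subset\mathcal T$ is *hidden Markov* if it is generated by a stationary, irreducible, aperiodic finite Markov chain $\{\chi_k\}$ in the following way. Given the chain, the delays are independent, and the law of $\tau_k$ is a fixed function of $\chi_k$.

We write $T$ and $\pi$ for the transition matrix and the stationary distribution of the chain.

Let $\phi_k=(\tau_k,\dots,\tau_{k-p+1})$. A *model of order $p$* is a Markov kernel $g$ for these windows on $\mathcal D^p$, for some finite $\mathcal D\subset\mathcal T$. The *fitted model* $P_p$ is the stationary chain of order $p$ in which $p+1$ consecutive delays have the same law as under $P$. Its kernel is the conditional law of $\phi_{k+1}$ given $\phi_k$ under $P$. Windows of probability zero are never reached, and the kernel may be extended to them arbitrarily.

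For a feedback $u_k=K(\phi_k)z_k$, define $\Phi_k$ by $z_k=\Phi_kz_0$ and set
$$\rho(K,P):=\limsup_{k\to\infty}\big(E_P\|\Phi_k\|^2\big)^{1/k}.$$
If $\rho(K,P)>1$, then the cost is infinite for some initial state. We denote by $K_p$ ($p\ge1$) the optimal gain for $P_p$, which is constructed in Section 3.

**Problem 2.3.** Determine how large $\inf_{p\ge1}\rho(K_p,P)$ can be for a hidden Markov law $P$.

The benchmark is
$$\Lambda:=\sup_g\ \limsup_{k\to\infty}\ \max\|\Phi_k\|^{2/k}.$$
Here $g$ ranges over all models of all orders, $\Phi_k$ is generated by the optimal gain for $g$, and the maximum is over all delay sequences with values in the set $\mathcal D$ of $g$. Thus $\Lambda$ is the worst growth rate when the transition probabilities of the model are unrelated to the actual delays. Clearly $\rho(K_p,P)\le\Lambda$.

**Remark 2.4.** Every fitted model satisfies the density assumption of [1], with the counting measure on the windows of positive probability. The pair $(C,\bar A)$ of [1] is also stochastically detectable. Indeed, the cost over $[kh,(k+1)h]$ is positive definite in $(x(kh),u_{k-1},u_k)$ if $\tau_k>0$. If $\tau_k=0$, it is positive definite in $(x(kh),u_k)$, and $u_{k-1}$ enters neither the cost nor the dynamics. Hence $\ker C\subset\ker\bar A$, and some observer gain makes the error dynamics zero.

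## 3. Uniform Estimates for the Discrete-time LQ Problem

The cost before $t_0$ does not depend on the controller. The cost on $[t_k,t_{k+1})$ is a quadratic form $c(h_k;z_k,u_k)$ in $(z_k,u_k)$. It is positive definite, so by compactness there is $\alpha>0$ with
$$c(s;z,u)\ge\alpha(\|z\|^2+\|u\|^2)\qquad\forall s\in[h-w,h+w].$$
By Assumption 2.1, there is $\beta\ge\alpha$ such that the following bounds hold for every delay sequence:

- The total cost is at most $\beta\|z_0\|^2$ if $K_0$ is used for all $k\ge0$.
- It is at most $\beta(\|z_0\|^2+\|u_0\|^2)$ if $K_0$ is used for all $k\ge1$.

To compare models of different orders, we introduce *scenarios*. A scenario consists of a finite alphabet $\Sigma$, a map $d:\Sigma\to\mathcal T$, and a law $\nu$ of labels $\sigma_0,\sigma_1,\dots\in\Sigma$ with $\sigma_0$ deterministic. The delays are $\tau_k=d(\sigma_k)$, and $u_k$ may depend on $\sigma_0,\dots,\sigma_k$. Let $W(z,u)$ be the infimum of $E\sum_{k\ge0}c(h_k;z_k,u_k)$ subject to $(z_0,u_0)=(z,u)$.

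**Lemma 3.1.** *The function $W$ is a quadratic form with $\alpha I\le W\le\beta I$. Write its minimizer in $u$ as $K[\nu,d]z$. For every $\eta>0$, there are $N$ and $\delta>0$, independent of $\Sigma$, such that*
$$\|K[\nu,d]-K[\nu',d']\|\le\eta$$
*whenever $\max|d-d'|\le\delta$ and the laws of $(\sigma_0,\dots,\sigma_N)$ under $\nu$ and $\nu'$ are within distance $\delta$.*

*Proof.* Define $W_N$ like $W$, but with the first $N$ stages only. By dynamic programming, $W_N$ is a quadratic form, attained by a linear policy $u_k=F_k(\sigma_0,\dots,\sigma_k)z_k$ for $k\ge1$. Comparison with $K_0$ gives $\alpha I\le W_N\le\beta I$. The same comparison at each history of positive probability gives $\|F_k\|^2\le\beta/\alpha$. At the other histories we set $F_k=0$.

Let $\|z\|^2+\|u\|^2=1$ and $N\ge2$. Along the optimal trajectory, some $k\in\{1,\dots,N-1\}$ satisfies $\alpha E\|z_k\|^2\le\beta/(N-1)$. Switching to $K_0$ at this time shows that
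$$W_N(z,u)\le W(z,u)\le W_N(z,u)+\frac{\beta^2}{\alpha(N-1)}. \tag{3.1}$$
This proves the first assertion.

For linear policies with $\|F_k\|^2\le\beta/\alpha$, the $N$-stage cost along each label sequence is bounded and is Lipschitz in the delays. The constants depend on $N$ but not on $\Sigma$ or the policy. Hence the forms $W_N$ of the two scenarios differ by at most $C_N\delta$. By (3.1), the forms $W$ become arbitrarily close if we choose first $N$ large and then $\delta$ small. Finally, the minimizing gain is uniformly continuous on the compact set $\{\alpha I\le W\le\beta I\}$. ∎

A model $g$ with an initial window $\phi$ is a scenario whose labels are windows. Let $K(\phi)$ be its gain, and put $z^\top S(\phi)z=\min_uW(z,u)$. Then $\alpha I\le S(\phi)\le\beta I$. By (3.1), we may pass to the limit in the dynamic programming recursion. For $u_k=K(\phi_k)z_k$ and $V_k=z_k^\top S(\phi_k)z_k$, this gives
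$$V_k=E_g\big[c(h_k;z_k,u_k)+V_{k+1}\mid\phi_k,z_k\big]. \tag{3.2}$$
Hence $E_gV_{k+1}\le(1-\alpha/\beta)E_gV_k$, and $K$ is stabilizing and optimal for $g$. The optimal input is unique by strict convexity, so this is the controller of [1].

In particular, the fitted models certify their own controllers with a margin that does not depend on the order:
$$\rho(K_p,P_p)\le1-\alpha/\beta\qquad\forall p\ge1. \tag{3.3}$$

## 4. Instability of Optimal Controllers for Fitted Models

### 4.1. Worst-case Growth Rate

The following theorem solves Problem 2.3. It also covers gains that are computed only approximately.

**Theorem 4.1.** *Let Assumption 2.1 hold and $0<\gamma<\Lambda$. There are a hidden Markov law $P$ and $\eta>0$ such that $\rho(K,P)>\gamma$ for every $p\ge1$ and every gain $K$ with $\max_\phi\|K(\phi)-K_p(\phi)\|\le\eta$. Consequently,*
$$\sup_P\inf_{p\ge1}\rho(K_p,P)=\sup_P\sup_{p\ge1}\rho(K_p,P)=\Lambda,$$
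*where $P$ ranges over hidden Markov laws.*

*Proof.* **Step 1: A periodic delay sequence.** Fix $\gamma'\in(\gamma,\Lambda)$, and take a model $g^\circ$ whose rate in the definition of $\Lambda$ exceeds $\gamma'$. Let $\Sigma^\circ$ be its set of windows, $K^\circ$ its optimal gain, and $d(\phi)$ the latest delay in $\phi$. For windows $\phi,\phi'$ that are consecutive in some delay sequence, put
$$M(\phi,\phi')=A(s)+B(s)K^\circ(\phi),\qquad s=h+d(\phi')-d(\phi).$$

The Berger–Wang theorem [11] states that, for a finite set of square matrices, $\limsup_k\max\|\Pi_k\|^{1/k}=\sup_k\max\operatorname{spr}(\Pi_k)^{1/k}$, where $\Pi_k$ ranges over products of length $k$. Following [12], we apply it to the matrices $(e_{\phi'}e_\phi^\top)\otimes M(\phi,\phi')$, where $e_\phi$ are coordinate vectors. Their products vanish except along paths of windows, and have nonzero spectral radius only along closed paths. We obtain a closed path $(\phi_i^\circ)_{i\in\mathbb Z_\ell}$ with
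$$\operatorname{spr}\big(M(\phi^\circ_{\ell-1},\phi^\circ_0)\cdots M(\phi^\circ_0,\phi^\circ_1)\big)^{2/\ell}>\gamma'. \tag{4.1}$$

Choose $\eta>0$ so that (4.1) persists when each delay changes by at most $\eta$ and each gain by at most $2\eta$. Take $N$ and $\delta\le\min\{\eta,1\}$ from Lemma 3.1. For an integer $L\ge2$, set
$$\zeta=\frac{\delta}{8N},\qquad q=\frac{\delta}{4L},\qquad\theta=q^{1/L}.$$
Since $\theta\to1$ as $L\to\infty$, we can fix $L$ with $\theta\gamma'>\gamma$.

**Step 2: The delay process.** The hidden states are the elements of $\Sigma^\circ$ and the triples $(j,i,r)$. Here $j\in\{1,\dots,L\}$ is a type, $i\in\mathbb Z_\ell$ a phase, and $r\in\{1,\dots,L\}$ a counter. The transitions are as follows.

- From $\phi\in\Sigma^\circ$, follow $g^\circ$ with probability $1-2\zeta$. With probability $\zeta$, move to a uniformly chosen element of $\Sigma^\circ$. With probability $\zeta$, move to $(j,i,j)$ with $(j,i)$ uniformly chosen.
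- From $(j,i,r)$ with $r>1$, move to $(j,i+1,r-1)$.
- From $(j,i,1)$, move to $(j,i+1,L)$ with probability $q$. Otherwise, move into $\Sigma^\circ$ according to $g^\circ(\phi_i^\circ,\cdot)$.

This chain is irreducible and aperiodic. We call an excursion outside $\Sigma^\circ$ a *burst*. A burst of type $j$ has length $j+LG$, where $\Pr(G\ge k)=q^k$ for $k\ge0$.

The label of $\phi\in\Sigma^\circ$ is $\phi$, and the label of $(j,i,r)$ is $(j,i)$. Thus only the counter is hidden. Extend $d$ by $d(j,i)=d(\phi_i^\circ)$. Since $w>0$, there is an injective map $d'$ from the labels into $\mathcal T$ with $\max|d'-d|\le\delta$. Let $P$ be the stationary law of $\tau_k=d'(\sigma_k)$. By injectivity, we may identify delays with labels.

**Step 3: The fitted gains.** Given $p\ge1$, choose the type $j\equiv p\pmod L$. The probability $b>0$ that a burst starts at a given time with label $(j,i)$ does not depend on $i$. Summing over the age of the burst at the last letter, we find that the word $(j,i-k+1),\dots,(j,i)$ has probability
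$$b_k=b\sum_{a\ge k}\Pr(j+LG\ge a)\ \ge\ bq\,\theta^k. \tag{4.2}$$
Writing $p=j+\kappa L$, we obtain
$$b_p=bq^\kappa\Big(1+\frac{Lq}{1-q}\Big),\qquad b_{p+1}=bq^\kappa\frac{Lq}{1-q}. \tag{4.3}$$

Let $\omega_i$ be the above word with $k=p$. After $\omega_i$, the fitted model continues the burst with probability $b_{p+1}/b_p\le Lq$. Otherwise it draws the next label from $g^\circ(\phi_i^\circ,\cdot)$. A label in $\Sigma^\circ$ reveals the hidden state, so after any window ending in $\phi\in\Sigma^\circ$, the fitted law of the next label is within $2\zeta$ of $g^\circ(\phi,\cdot)$.

Let $\nu_i'$ be the law of the labels under $P_p$ started from $\omega_i$. Let $\nu_i$ be the law under which $\sigma_0=(j,i)$ and the later labels follow $g^\circ$ started from $\phi_i^\circ$. A step-by-step coupling shows that the distance between these laws up to time $N$ is at most
$$Lq+2N\zeta=\delta/2. \tag{4.4}$$
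We have $K[\nu_i',d']=K_p(\omega_i)$ and $K[\nu_i,d]=K^\circ(\phi_i^\circ)$. Lemma 3.1 therefore gives
$$\|K_p(\omega_i)-K^\circ(\phi_i^\circ)\|\le\eta\qquad\forall i\in\mathbb Z_\ell .$$

**Step 4: The true growth rate.** Consider the event that $\sigma_k=(j,k\bmod\ell)$ for $-p<k\le a\ell$. By (4.2), its probability is at least $bq\theta^{p+a\ell}$. On this event $\Phi_{a\ell}=\widetilde M^a$, where $\widetilde M$ is the product in (4.1) formed with the delays $d'(j,i)$ and the gains $K(\omega_i)$. By the choice of $\eta$,
$$E_P\|\Phi_{a\ell}\|^2\ge bq\theta^p(\theta\gamma')^{a\ell}\qquad\forall a\ge1.$$
Hence $\rho(K,P)\ge\theta\gamma'>\gamma$. The last assertion follows from $\rho(K_p,P)\le\Lambda$. ∎

The next proposition shows that $\Lambda>1$ is not a property of special plants. It includes open-loop stable ones.

**Proposition 4.2.** *Let $(A_c,B_c)$ be stabilizable, let $B_c$ have full column rank, and fix $Q_c>0$ and $\kappa\in(0,1)$. For each $h$, let*
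$$w=(1-\kappa)h,\qquad 0<R_c\le\tfrac16(\kappa h)^2B_c^\top Q_cB_c .$$
*Then Assumption 2.1 holds for all small $h$, and $\liminf_{h\to0}\Lambda\ge(1/\kappa-1)^2$.*

The proof is given in the Appendix. For $\kappa<1/2$ and small $h$, Theorem 4.1 thus provides one delay process under which every $K_p$ has infinite cost, despite (3.3).

### 4.2. Required Order

The chain constructed above has transitions of probability zero. We now show that making them positive only postpones the problem to high orders.

**Lemma 4.3.** *Suppose that, almost surely, the law of $\tau_{k+1}$ given $\tau_{-p+1},\dots,\tau_k$ is within distance $\alpha/(2\beta)$ of its law given $\phi_k$, for every $k\ge0$. Then $\rho(K_p,P)\le1-\alpha/(2\beta)$.*

*Proof.* As a function of $\tau_{k+1}$, the quantity $c(h_k;z_k,u_k)+V_{k+1}$ lies between $0$ and $\beta(\|z_k\|^2+\|u_k\|^2)$. By (3.2), its true conditional mean is at most $V_k+\frac\alpha2(\|z_k\|^2+\|u_k\|^2)$. Subtracting the lower bound on $c$ yields
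$$E_PV_{k+1}\le E_PV_k-\tfrac\alpha2E_P\|z_k\|^2\le\big(1-\tfrac{\alpha}{2\beta}\big)E_PV_k .\qquad∎$$

**Theorem 4.4.** *Let Assumption 2.1 hold.*

1. *If all entries of $T$ are at least $\epsilon>0$, then $\rho(K_p,P)\le1-\alpha/(2\beta)$ for every $p\ge1+\epsilon^{-1}\log(2\beta/\alpha)$.*
2. *For $0<\gamma<\Lambda$, there is $c_0>0$ with the following property. For every small $\epsilon>0$, some hidden Markov law $P^\epsilon$ has all transition probabilities at least $\epsilon$ and satisfies $\rho(K_p,P^\epsilon)>\gamma$ for all $1\le p\le c_0/\epsilon$. The hidden states and delay values do not depend on $\epsilon$, and the mixing times are bounded.*

*Proof.* For statement 1 we use the classical forgetting argument of [13]. Given $\phi_k$, the states $\chi_{k-p+1},\dots,\chi_k$ form a Markov chain with transition probabilities
$$\frac{T(\chi,\chi')f_i(\chi')}{\sum_{\chi''}T(\chi,\chi'')f_i(\chi'')}, \tag{4.5}$$
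where $f_i(\chi')$ is the probability of the observed $\tau_i,\dots,\tau_k$ given $\chi_i=\chi'$. Conditioning on earlier delays changes only the initial law of this chain.

The ratio (4.5) is at least $\epsilon f_i(\chi')/\sum_{\chi''}f_i(\chi'')$. Thus its rows share a component of mass $\epsilon$, and each step contracts distances by $1-\epsilon$. The two laws in Lemma 4.3 are therefore within $(1-\epsilon)^{p-1}\le\alpha/(2\beta)$.

For statement 2, take the chain in the proof of Theorem 4.1, with $n_H$ states, and keep its labels and delay values. Replace $T$ by
$$T_\epsilon=(1-n_H\epsilon)T+\epsilon\mathbf 1\mathbf 1^\top .$$
Some power of $T$ is positive, so the mixing times are bounded for small $\epsilon$. The stationary distributions satisfy $\pi_\epsilon\to\pi$.

Let $U$ be the $L\times L$ matrix whose nonzero entries are $U(r,r-1)=1$ for $r>1$ and $U(1,L)=q$. Put $U_\epsilon=(1-n_H\epsilon)U+\epsilon\mathbf1\mathbf1^\top$. Given $\omega_i$, the law of the current counter is proportional to $v_\epsilon U_\epsilon^{p-1}$, where $v_\epsilon$ is the row vector $\pi_\epsilon(j,i-p+1,\cdot)$.

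Since $(U/\theta)^L=I$, the matrix $U/\theta$ is an isometry for the norm $|v|=\max_{0\le a<L}\|v(U/\theta)^a\|$. Hence, for a constant $C$ independent of $p$ and $\epsilon$,
$$\big|v_\epsilon(U_\epsilon/\theta)^{p-1}-v_0(U/\theta)^{p-1}\big|\le|v_\epsilon|(e^{C\epsilon p}-1)+|v_\epsilon-v_0|,$$
whereas $|v_0(U/\theta)^{p-1}|=|v_0|>0$. Only finitely many vectors $v_0$ occur.

It follows that, for small $c_0$ and $\epsilon$ and all $p\le c_0/\epsilon$, the fitted law of the label after $\omega_i$ changes by at most $\delta/4$. After windows ending in $\Sigma^\circ$, it changes by at most $n_H\epsilon\le\delta/(4N)$. The bound (4.4) thus remains valid with $\delta$ in place of $\delta/2$. Step 4 then gives $\rho(K_p,P^\epsilon)\ge(1-n_H\epsilon)\theta\gamma'>\gamma$ for small $\epsilon$. ∎

### 4.3. Number of Hidden States

For explicit examples we use the integrator
$$\dot x=u,\qquad h=1,\qquad Q_c=1,\qquad 0<R_c\le0.02. \tag{4.6}$$
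Here $c(s;z,u)=sz^2+s^2zu+(s^3/3+R_cs)u^2$ with $0<s<2$.

The gain $K_0=-3/4$ satisfies Assumption 2.1. With $y=3s/4<3/2$, its stage cost obeys
$$s\big(1-y+\tfrac13y^2+\tfrac9{16}R_c\big)z_k^2\le s(2-y)\big(\tfrac12+\tfrac98R_c\big)z_k^2=\big(\tfrac23+\tfrac32R_c\big)(z_k^2-z_{k+1}^2).$$
Hence $S\le0.7$ for every model. After a zero delay we have $s\ge1$ and $c\ge\int_0^1(z+ru)^2dr\ge z^2/4$, so $S\ge1/4$ there. The optimal gain is $K=-f$, where
$$f=\frac{E[s^2/2+S's]}{E[s^3/3+R_cs+S's^2]},\qquad s=h_k,\quad S'=S(\phi_{k+1}), \tag{4.7}$$
and the expectations are taken under the model given $\phi_k$.

**Theorem 4.5.** *Under Assumption 2.1, if $P$ has two hidden states, then $\rho(K_p,P)<1$ for all large $p$. In contrast, consider (4.6) with $R_c=t^6$, $\mathcal T=[0,1-t^3]$, and $0<t\le0.1$. There is a law $P$ with three hidden states and three delay values such that*
$$\rho(K_p,P)\ge\frac1{1600\,t}\qquad\forall p\ge1 .$$

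*Proof.* For two states, Theorem 4.4 covers the case where $T$ is positive. Otherwise, by irreducibility and aperiodicity, we may assume that $T(1,1)$ is the only zero entry. Let $a$ be the least positive transition or output probability.

If state 2 cannot produce $\tau_i$, the chain (4.5) moves to state 1 surely. If it can, then $f_i(2)\ge a^2f_{i+1}(2)\ge a^2f_i(1)$, where $f_{k+1}:=1$. The chain then moves to state 2 with probability at least $a^3$. In both cases the rows share mass $a^3$, and Lemma 4.3 applies for large $p$.

For three states, set $a=1-t^2$ and $b=1-t^3$, and use the following process.

| State | Next state | Delay |
|---|---|---|
| 0 | 0 or 1, each with probability $1/2$ | $0$ |
| 1 | 2 | $a$ with probability $t^2$, $b$ with probability $t^6$, otherwise $0$ |
| 2 | 1 with probability $t^4$, otherwise 0 | $a$ or $b$, each with probability $1/2$ |

We have $\pi(1)=\pi(2)$, and a run of nonzero delays must come from one of the two paths alternating between 1 and 2.

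For even $p$, consider the window $(a,\dots,a)$ and put $\varepsilon=t^2$. The odds of the current state being 1 rather than 2 are $t^4$. For odd $p$, consider $(b,\dots,b)$ and put $\varepsilon=t^3$. The odds are then $2t^6$. From state 2, the next delay is nonzero with probability $t^4(t^2+t^6)$. In both cases, the fitted probability of a nonzero next delay is therefore at most $4\varepsilon^2$.

If the next delay is zero, then $s=\varepsilon\le0.01$. Otherwise $s\le1.01$. The numerator of (4.7) is at least $(1-4\varepsilon^2)\varepsilon/4\ge0.24\varepsilon$, and the denominator is at most $\varepsilon^2+1.1\cdot4\varepsilon^2\le6\varepsilon^2$. Hence $f-1\ge0.03/\varepsilon$.

While the constant run continues, $z_{k+1}=(1-f)z_k$. Under $P$, the probability of the run decays at the rate $t^3/\sqrt2$ for $a$ and $t^5/\sqrt2$ for $b$. Both equal $\varepsilon^2/(\sqrt2\,t)$. Therefore $\rho(K_p,P)\ge0.0009/(\sqrt2\,t)\ge1/(1600t)$. ∎

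## 5. Stochastic Stabilizability of Fitted Models

We now drop Assumption 2.1. A fitted model is stochastically stabilizable if some gain $K(\phi)$ makes $\sum_kE\|z_k\|^2$ finite for every $z_0$ and every initial window of positive probability. Since $(x((k+1)h),u_k)$ is then a bounded linear function of $z_k$, this gives stabilizability in the sense of [1]. Even an exact test of this property can be misleading at every order.

**Theorem 5.1.** *Consider the controllable plant $\dot x_1=2(x_1+u)$, $\dot x_2=x_2+u$. For every sufficiently large $h$, there is a hidden Markov law with 11 hidden states and delays in $\{1,\dots,5\}$ such that:*

1. *For every $p\ge1$, the fitted model $P_p$ is stochastically stabilizable and detectable.*
2. *For $x(0)=(1,0)$ and $u_{-1}=0$, there is $c_0>0$ such that every causal controller has $E_P\|z_k\|^2\ge c_02^k$ for all $k$, even if it observes the hidden states.*

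*Proof.* At an update instant, put $y=x_1-x_2$ and $v=x_2+u$. After a holding time $s$, with $X=e^s$, the new values are
$$y'=(X^2-X)\Big(v+y+\frac y{X-1}\Big),\qquad x_2'=x_2+(X-1)v. \tag{5.1}$$
Write $a=4$ and $b=5$, and let $y'_a,y'_b$ be the values of $y'$ for these two next delays.

For $h\ge6$, $X^2-X$ is of order $e^{2h}$. Both $1/(X-1)$ and the difference between its values for $a$ and $b$ are of order $e^{-h}$. Hence there are $c_1,C_1>0$, independent of $h$, with the following properties.

- (i) Every input gives $y_a'^2+y_b'^2\ge c_1e^{2h}y^2$.
- (ii) Either one of $y_a',y_b'$ can be made zero by taking $v$ proportional to $y$. Then $y'^2\le C_1e^{2h}y^2$ for every next delay.

Set $\theta=2e^{-2h}/c_1$ and $\Gamma=\max\{1,8C_1/c_1\}$. Let $e_a,e_b$ be the standard generators of $\mathbb Z_2^2$, and define
$$r(0)=r(e_a+e_b)=1,\qquad r(e_a)=1/\Gamma,\qquad r(e_b)=\Gamma .$$
There are three idle states $1,2,3$, which produce the delays $1,2,3$. There are eight burst states $(\xi,\sigma)\in\mathbb Z_2^2\times\{a,b\}$, which produce the delay $\sigma$.

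The chain moves $1\to2\to3$, and then to $(e_a,a)$ or $(e_b,b)$ with equal probabilities. From $(\xi,\sigma)$, it moves to $(\xi+e_{\sigma'},\sigma')$ with probability $\theta r(\xi+e_{\sigma'})/r(\xi)$ for each $\sigma'\in\{a,b\}$, and otherwise to state 1. For large $h$, a burst continues with probability at most $2\theta\Gamma\le1/2$. The chain is irreducible, and it is aperiodic because it has cycles of lengths 4 and 5.

To prove statement 2, let $\mathcal B_k$ be the event that $\tau_0,\dots,\tau_k\in\{a,b\}$. Put $Y_k=y_k^2/r(\xi_k)$ on $\mathcal B_k$ and $Y_k=0$ elsewhere. By (i), $EY_{k+1}\ge\theta c_1e^{2h}EY_k=2EY_k$. Since $EY_0>0$, the statement follows.

For statement 1, let $\sigma^k$ denote $k$ repetitions of $\sigma\in\{a,b\}$. The transition probabilities telescope, so
$$P(\sigma^k)=\theta^{k-1}\sum_\xi\pi(\xi,\sigma)\frac{r(\xi+(k-1)e_\sigma)}{r(\xi)}=\big(1+O(\theta)\big)\frac{\pi(3)}2\,\theta^{k-1}\frac{r(ke_\sigma)}{r(e_\sigma)} .$$
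The error is uniform in $k$, because the steps of bursts other than the first have total stationary mass $O(\theta)\pi(3)$. Take $\sigma=a$ for even $p$ and $\sigma=b$ for odd $p$. Then, for $h$ large independently of $p$,
$$P(\sigma^{p+1})/P(\sigma^p)\le2\theta/\Gamma. \tag{5.2}$$

We use the following gain for $P_p$.

- At delays $a$ and $b$, apply (ii) to cancel $y'$ for the burst letter different from $\sigma$.
- At delays 1 and 2, use a deadbeat gain for $(A(h+1),B(h+1))$. This pair is controllable because the poles are real and distinct.
- At delay 3, use $u=0$.

Under $P_p$, the delay 1 is always followed by 2 and 3. The state therefore vanishes two steps after the first burst ends. Every idle state leads to a burst within three steps, so it suffices to start inside a burst and show that $\sum_kE[\|z_k\|^2;\mathcal B_k]<\infty$.

On $\mathcal B_k$, we have $y_k=0$ unless $\tau_1=\dots=\tau_k=\sigma$. By (5.2), this run has probability at most $(2\theta/\Gamma)^{k-p}$. Since $C_1e^{2h}\cdot2\theta/\Gamma\le1/2$, property (ii) gives $E[y_k^2;\mathcal B_k]=O(2^{-k})$, with a constant depending on $p$, $h$, and $z_0$.

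A burst continues with probability at most $1/2$ under $P_p$ as well. Hence $E[y_i^2;\mathcal B_k]=O(2^{-k})$ uniformly in $i\le k$. By (5.1), the increment of $x_2$ at step $i$ is a bounded multiple of $y_i$. The Cauchy–Schwarz inequality now gives $E[\|z_k\|^2;\mathcal B_k]=O((k+1)^22^{-k})$, which is summable. Detectability follows from Remark 2.4. ∎

In this example, the stabilizing gain alternates with the parity of $p$. The next result shows that no single gain can exploit the errors of all orders. Let $P_0$ be the law of independent delays with the marginal of $P$.

**Proposition 5.2.** *Let $P$ be hidden Markov, let $\pi_{\min}=\min_\chi\pi(\chi)$, and let $K$ be any gain defined on $\mathcal D^{p_0}$ for some $p_0$. Then*
$$\rho(K,P)^N\le\frac1{\pi_{\min}}\prod_{p=0}^{N-1}\rho(K,P_p)\qquad\forall N\ge1 .$$
*In particular, $\rho(K,P)\le\limsup_{p\to\infty}\rho(K,P_p)$.*

*Proof.* Conditioning on the hidden state at the first letter of $\omega''$ shows that
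$$P(\omega'\omega'')\le P(\omega')P(\omega'')/\pi_{\min}. \tag{5.3}$$
Fix a word $\omega$ of length $k\ge2N+p_0$ with $P(\omega)>0$. Let $Z_j$ be the product of the probabilities of its $k-j+1$ consecutive subwords of length $j$, and put $Z_0=1$.

The probability $P_p(\omega)$ equals $Z_{p+1}/Z_p$ times the probabilities of the prefix and the suffix of length $p$. Hence $\prod_{p<N}P_p(\omega)\ge Z_N/C$, where $C$ depends only on $P$ and $N$.

Group the subwords of length $N$ by their starting positions modulo $N$. Each group has at most $k/N$ members and tiles a subword of $\omega$. Applying (5.3) to each group gives $P(\omega)^N\le\pi_{\min}^{-k}Z_N$. Therefore
$$P(\omega)\le C^{1/N}\pi_{\min}^{-k/N}\prod_{p<N}P_p(\omega)^{1/N}.$$
Multiply by $\|\Phi_{k-p_0}\|^2$, which is a function of $\omega$, and sum over $\omega$. Hölder's inequality and $k$th roots give the first assertion. The second follows by letting $N\to\infty$. ∎

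## 6. Numerical Example

Consider the integrator (4.6) with $R_c=0.01$ and $\mathcal T=[0,0.84]$. In the idle state the delay is zero. From this state, a burst starts with any fixed probability in $(0,1)$, and its type is uniform on $\{1,\dots,10\}$. A burst of type $j$ has the constant delay $0.74+0.01j$ and lasts $j+10G$ steps, where $\Pr(G\ge k)=10^{-3k}$. The process then returns to the idle state.

Fix any $p\ge1$, and consider a window filled by a burst of type $j\equiv p\pmod{10}$. By (4.3), the fitted odds that the burst continues are $10/999$. By (4.7), $f\ge3$ holds if and only if $E\psi\ge0$, where
$$\psi=s^2/2-s^3-0.03s+S's(1-3s).$$

If the burst ends, then $s\in[0.16,0.25]$ and $S'\ge1/4$. Thus $\psi\ge s(0.22-s/4-s^2)$, and this concave function exceeds $0.023$ at both endpoints. If the burst continues, then $s=1$ and $S'\le0.7$, so $\psi\ge-1.93$. Since $1.93\cdot10/999<0.02$, we have $f\ge3$.

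The state is therefore at least doubled in magnitude at each further step of the burst. By (4.2),
$$\rho(K_p,P)\ge4\cdot10^{-3/10}>2\qquad\forall p\ge1 .$$
Every fitted model predicts an optimal cost from $t_0$ of at most $0.7z_0^2$, but the true cost of its controller is infinite for $z_0\ne0$. The constant feedback $u_k=-\frac34z_k$ achieves at most $0.7z_0^2$ along every delay sequence.

## 7. Concluding Remarks

The guarantees of [1] for Markovian delays cannot be extended to hidden Markov delays by increasing the order. For robustly stabilizable plants with positive definite weights, exactly fitted models of all orders are, in the worst case, as harmful as an arbitrary wrong model. A lower bound $\epsilon$ on the hidden transition probabilities restores stability from an order proportional to $1/\epsilon$, and this dependence is optimal when $\Lambda>1$.

These are mean-square results. The instability in Section 4 is caused by bursts longer than the window, and we do not claim almost sure instability. Nor do we claim that $\Lambda>1$ for the weights and the narrow delay range of the numerical example in [1]. Computing $\Lambda$ for a given plant remains open. By Theorem 4.1, its value is the best bound on the growth rate that holds for all hidden Markov delays.

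## Appendix A. Proof of Proposition 4.2

All $O(\cdot)$ terms refer to $h\to0$. Choose $K_0$ such that $A_0=A_c+B_cK_0$ is Hurwitz, and let $X>0$ solve $A_0^\top X+XA_0=-I$. We have $A(s)+B(s)K_0=I+sA_0+O(s^2)$. For small $h$, the function $z^\top Xz$ therefore decreases by at least $s\|z\|^2/2$ over any holding time $s\le2h$. This proves Assumption 2.1. The stage cost of $K_0$ is $O(s)\|z\|^2$, so $S=O(1)$ for every model.

Take the first-order model on $\{\tau_{\min},\tau_{\max}\}$ in which the next delay is always $\tau_{\min}$. Put $S=S(\tau_{\min})$, $K=K(\tau_{\max})$, and $s=\kappa h$.

From $z=B_cy$, the input $u=-y/h$, held for time $h$, costs $O(h)\|y\|^2$ and leaves a state of norm $O(h)\|y\|$. Hence
$$Z:=B_c^\top SB_c/s=O(1),\qquad\|SB_c\|\le\|S\|^{1/2}\|B_c^\top SB_c\|^{1/2}=O(h^{1/2}).$$

At $\tau_{\max}$ the model predicts the holding time $s$. Thus $v=sKz$ minimizes
$$\frac1s\Big(c(s;z,v/s)+\|S^{1/2}(A(s)z+B(s)v/s)\|^2\Big)=v^\top H_1v+2v^\top H_2z+z^\top H_3z .$$
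Let $G=B_c^\top Q_cB_c>0$. For $0\le r\le1$, we have $A(rs)=I+O(h)$ and $B(rs)/s=rB_c+O(h)$. Consequently,
$$H_1=\tfrac13G+R_c/s^2+Z+O(h^{1/2}),\qquad H_2=O(h^{-1/2}),\qquad H_2B_c=\tfrac12G+Z+O(h^{1/2}).$$
It follows that $F:=-sK=H_1^{-1}H_2$ satisfies $F=O(h^{-1/2})$ and $FB_c=Y+O(h^{1/2})$, where
$$Y=\big(\tfrac13G+R_c/s^2+Z\big)^{-1}\big(\tfrac12G+Z\big).$$
The matrix $Y$ is bounded. Its eigenvalues are real and at least one, because $R_c/s^2\le G/6$.

Now let the actual delay be constantly $\tau_{\max}$. The closed-loop matrix $M=A(h)+B(h)K$ satisfies
$$M=I-\kappa^{-1}B_cF+O(h^{1/2}),\qquad MB_c=B_c(I-\kappa^{-1}FB_c)+O(h).$$
In a fixed basis beginning with the columns of $B_c$, it has the form
$$\begin{bmatrix}I-Y/\kappa+O(h^{1/2})&O(h^{-1/2})\\ O(h)&I+O(h^{1/2})\end{bmatrix},$$
with only the first block present if $m=n$. Conjugation by $\operatorname{diag}(I,h^{3/4}I)$ turns this into $\operatorname{diag}(I-Y/\kappa,I)+O(h^{1/4})$. The spectral radius is uniformly continuous on bounded sets, so $\operatorname{spr}(M)\ge1/\kappa-1-o(1)$. Since $\Lambda\ge\operatorname{spr}(M)^2$, the proposition follows. ∎
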